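# Worst-Case Optimal Submatrix Sizes for Subset Random Sampling of Jointly Bandlimited Time-vertex Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset random sampling observes a finite time-vertex graph signal (FTVGS) at $s$ random entries of a random $m\times n$ submatrix. We determine how small the submatrix can be, in the worst case and up to absolute constants, for a $K$-dimensional jointly bandlimited space with row, column and entry coherences $\alpha,\beta,\gamma$. On every graph, stable reconstruction with known spectral support holds with high probability when $m\gtrsim\alpha\log K$, $n\gtrsim\beta\log K$ and $\min\{mn,s\}\gtrsim\gamma\log K$. An example on a cycle shows that none of these conditions can be weakened. Preserving the energy of every signal within a factor of two is harder. If the rows and columns are oversampled by a factor $\omega$ between a large constant and a small power of $K$, the worst-case area it requires is $mn\asymp\gamma(\log K+\log^2K/\log^2\omega)$. For graphs with bounded eigenvectors, the reconstruction result also identifies almost every signal with a fixed but unknown support, with $\log K$ replaced by the logarithm of the signal size.

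## I. Introduction

Measurements taken over time on a network form an FTVGS, a matrix with one row per vertex and one column per instant [1]. Installing a sensor and waking the network have separate costs. Sheng, Shu, Feng and Hu therefore proposed *subset random sampling*, which chooses $m$ rows, then $n$ columns, and then $s$ entries of the resulting submatrix [2], [3].

For incoherent signals of rank $r$, their conditions ask for order $r\log r$ rows and columns. Their bound on $s$ contains a squared logarithm and the number $N$ of vertices. We ask how far guarantees for this scheme can be improved.

Low rank, incoherence and bounded variation cannot by themselves determine an unsampled row. For small $\epsilon$, all the signals $\epsilon z\mathbf 1^{\mathsf T}$ with $z\in\{\pm1\}^N$ have these properties, and the sign at an unselected vertex never affects the samples. We therefore work with the bandlimited model that motivates those assumptions in [2].

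Three requirements are familiar from one-stage sampling: enough rows, enough columns and enough entries. The new question concerns the *area* $mn$. The entries of the submatrix are determined by only $m+n$ random choices, and general concentration bounds charge a second logarithm for this dependence.

We show that the answer depends on the task. For reconstruction, the second logarithm can be removed on every graph and for every spectral support (Theorem 1). For preserving energy, it can be reduced by oversampling the rows and columns, but only by the squared logarithm of the oversampling factor (Theorem 2). One family of examples shows that both results are optimal in the worst case (Theorem 3).

## II. Related Works

Deterministic schemes choose rows and columns from the spectral support [4], [5]. Random sampling with one logarithm is known for independently drawn vertices, space-time points or blocks [6]–[8]. The extra logarithm in matrix completion from uniform entries was removed recently [9], [10]. These random sampling results do not treat a product of two random sets.

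For such a product, the sampled Gram matrix is a matrix-valued U-statistic. The closest general results are those of Minsker and Wei [11] and of Bandeira, Lucca, Nizić-Nikolac and van Handel [12]. Their Khintchine and Rosenthal bounds multiply the standard deviation by at least $\log K$, which leads to an area of at least $\gamma\log^2K$. Applying the matrix Chernoff inequality twice gives $\gamma(\log K)^{2-o(1)}$ in the worst case.

For scalar counts, the difference between lower and upper tails is classical [13], [14]. Logarithmic divisors for scalar sparse chaoses appear in [15].

We borrow several ideas. Lemma 1 uses the barrier of Batson, Spielman and Srivastava [16] online, as in [17]. Lemma 2 starts from operator bounds on the terms of a trace expansion, in the spirit of [18]. The coupon-collector obstruction for combs is standard [19], as is the genericity argument in Corollary 1 [20]. To our knowledge, the new steps are the matrix-valued control of rejected rows in Lemma 1 and the averaging over rotations in Lemma 2.

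## III. Model

Let $\mathcal G$ be an undirected graph on $N$ vertices, and let time be a cycle of length $T$. An FTVGS is a matrix $X\in\mathbb C^{N\times T}$. We write $\|X\|^2$ for the mean of $|X(i,j)|^2$ over all entries, and $\|X\|_{\mathcal S}^2$ for its mean over a multiset $\mathcal S$. Logarithms are natural. In a matrix inequality, a scalar denotes that multiple of the identity.

**Assumption 1.** The signals form a $K$-dimensional subspace $\mathcal W$. For all $X\in\mathcal W$ and all $i,j$,
$$\frac1T\sum_{j'}|X(i,j')|^2\le\alpha\|X\|^2,\qquad \frac1N\sum_{i'}|X(i',j)|^2\le\beta\|X\|^2,\qquad |X(i,j)|^2\le\gamma\|X\|^2 .$$

**Assumption 2.** The space $\mathcal W$ is invariant under cyclic time shifts.

Let $\psi_k$ be an orthogonal Laplacian eigenbasis of $\mathcal G$ and $\phi_l$ the discrete Fourier basis, each vector having mean square one. For a set $\Lambda$ of $K$ pairs $(k,l)$, the *jointly bandlimited space* $\mathcal W_\Lambda$ is spanned by the atoms $\psi_k(i)\phi_l(j)$ with $(k,l)\in\Lambda$. It always satisfies Assumption 2.

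Suppose that $\Lambda$ has at most $k_{\mathcal G}$ graph modes at any one temporal frequency, and at most $k_{\mathcal T}$ temporal frequencies for any one graph mode. If $|\psi_k(i)|^2\le\nu$ for all $k,i$, the Cauchy–Schwarz inequality gives Assumption 1 with
$$\alpha=\nu k_{\mathcal G},\qquad\beta=k_{\mathcal T},\qquad\gamma=\nu K.\tag{1}$$

In an orthonormal basis of $\mathcal W$, write $X(i,j)=w_{ij}^*x$ with $x\in\mathbb C^K$, and put $W_{ij}=w_{ij}w_{ij}^*$. Assumption 1 becomes
$$\frac1{NT}\sum_{i,j}W_{ij}=1,\qquad\frac1T\sum_jW_{ij}\preceq\alpha,\qquad\frac1N\sum_iW_{ij}\preceq\beta,\qquad W_{ij}\preceq\gamma.\tag{2}$$

## IV. Method

We analyze the scheme of [2] without modification. It does not use the spectral support.

**Procedure 1 (subset random sampling).**

1. Draw a uniform set $\mathcal I$ of $m$ distinct rows.
2. Independently draw a uniform set $\mathcal J$ of $n$ distinct columns.
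3. Draw a multiset $\mathcal S$ of $s$ entries of $\mathcal I\times\mathcal J$, uniformly with replacement.

Fix $0<\delta<1$ and put $L=\log(8K/\delta)$. Below, $C$ denotes a sufficiently large absolute constant.

The second logarithm arises when several selected rows are nearly parallel. Our first lemma discards such rows while retaining a constant share of the energy in every direction. It is proved in Appendix A.

**Lemma 1.** *Let vectors $u_1,\dots,u_N$ and $K\times K$ matrices $P_1,\dots,P_N$ satisfy*
$$\|u_i\|_2\le1,\qquad\frac1N\sum_iu_iu_i^*\preceq\frac1m,\qquad0\preceq P_i\preceq\alpha,\qquad\frac1N\sum_iP_i=1.$$
*If $m\ge640\alpha L$, then with probability at least $1-3Ke^{-L}$ there is a set $\mathcal I'\subseteq\mathcal I$ such that*
$$\sum_{i\in\mathcal I'}u_iu_i^*\preceq25,\qquad\sum_{i\in\mathcal I'}P_i\succeq\frac m{80}.$$

The second lemma bounds the interaction between rows and columns when nothing is discarded. It is proved in Appendix B.

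**Lemma 2.** *Put $p=m/N$ and $q=n/T$. Let $K\times K$ matrices $V_{ij}$ satisfy*
$$0\preceq V_{ij}\preceq1,\qquad q\sum_jV_{ij}\preceq d,\qquad p\sum_iV_{ij}\preceq d,\qquad pq\sum_{i,j}V_{ij}\preceq D.$$
*Let $t\ge2$ be even, and suppose that*
$$\eta:=\frac d{\sqrt D}\in(0,1),\qquad h:=\max\Big\{\sqrt t,\ 1+\frac{8t}{\log(1/\eta)}\Big\}\le\sqrt D.$$
*Then $Z=\sum_{i,j}(\mathbf 1_{\mathcal I}(i)-p)(\mathbf 1_{\mathcal J}(j)-q)V_{ij}$ satisfies*
$$\mathbb E\operatorname{tr}Z^t\le K\big(144\,h\sqrt D\big)^t.$$

The two lemmas yield the following results, proved in Appendix C.

**Theorem 1 (reconstruction).** *Under Assumptions 1 and 2, suppose that*
$$m\ge C\alpha L,\qquad n\ge C\beta L,\qquad mn\ge C\gamma L,\qquad s\ge C\gamma L.$$
*Then, with probability at least $1-\delta$, every $X\in\mathcal W$ satisfies $\|X\|_{\mathcal S}^2\ge\|X\|^2/320$.*

On this event, least squares over $\mathcal W$ recovers every signal exactly. With noisy samples, its error is at most $18$ times the root mean square of the noise. Rows are discarded only in the proof.

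**Corollary 1 (unknown support).** *Fix $\Lambda$ with parameters as in (1), and put $L'=\log(2NT/\delta)$. Suppose that*
$$m\ge C\nu k_{\mathcal G}L',\qquad n\ge Ck_{\mathcal T}L',\qquad\min\{mn,s\}\ge C\nu KL'.$$
*For Lebesgue-almost every $X\in\mathcal W_\Lambda$, with probability at least $1-\delta$, no other combination of at most $K$ atoms agrees with $X$ on $\mathcal S$.*

For example, if $\nu=O(1)$ and $k_{\mathcal G},k_{\mathcal T}\le\sqrt{K/L'}$, then $O(\sqrt{KL'})$ sensors and instants suffice.

**Theorem 2 (energy preservation).** *Under Assumption 1, let $\omega\ge C$ and suppose that*
$$m\ge\omega\alpha L,\qquad n\ge\omega\beta L,\qquad mn\ge C\gamma\Big(L+\frac{L^2}{\log^2\omega}\Big),\qquad s\ge C\gamma L.$$
*Then, with probability at least $1-\delta$,*
$$\tfrac12\|X\|^2\le\|X\|_{\mathcal S}^2\le2\|X\|^2\qquad\text{for all }X\in\mathcal W,\tag{3}$$
*and (3) also holds with $\mathcal I\times\mathcal J$ in place of $\mathcal S$.*

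**Table I.** Sufficient sizes for fixed $\delta$, up to constants.

| Task | Rows | Columns | Area | Samples |
|---|---|---|---|---|
| Reconstruction | $\alpha\log K$ | $\beta\log K$ | $\gamma\log K$ | $\gamma\log K$ |
| Energy preservation | $\omega\alpha\log K$ | $\omega\beta\log K$ | $\gamma(\log K+\log^2K/\log^2\omega)$ | $\gamma\log K$ |

## V. Example and Lower Bounds

Let $2\le b\le a$ be integers, let $N=T$ be a multiple of $ab$, and let $\mathcal G$ be the cycle on $\mathbb Z_N$. Assign to the entry $(i,j)$ the class
$$\big(i\bmod a,\ \ j\bmod a,\ \ (\lfloor i/a\rfloor+\lfloor j/a\rfloor)\bmod b\big).$$
Let $\mathcal W(a,b)$ consist of the signals that are constant on each class.

The classes are the cosets of a subgroup of $\mathbb Z_N\times\mathbb Z_T$. Hence $\mathcal W(a,b)$ is spanned by the characters that are trivial on this subgroup, and is jointly bandlimited. The classes have equal size, and each row or column is divided equally among $ab$ of them. Thus
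$$K=\gamma=a^2b,\qquad\alpha=\beta=a.$$

**Theorem 3 (lower bounds).** *There are absolute constants $c,\omega_0>0$ such that the following holds for all sufficiently large $a$. In both parts, $N=T$ is any multiple of $ab$ that is sufficiently large in terms of $a,m,n$.*

*(i) Let $2\le b\le a$, and suppose that at least one of*
$$m\le c\alpha\log K,\qquad n\le c\beta\log K,\qquad mn\le c\gamma\log K,\qquad s\le c\gamma\log K$$
*holds. With probability at least $1-1/a$, a nonzero signal in $\mathcal W(a,b)$ vanishes on $\mathcal S$.*

*(ii) For every $\omega\in[\omega_0,a^{1/3}]$, there are $b\in[2,a]$ and $m=n$ satisfying*
$$m\ge\omega\alpha\log K,\qquad n\ge\omega\beta\log K,\qquad mn\ge c\gamma\Big(\log K+\frac{\log^2K}{\log^2\omega}\Big)$$
*such that, with probability at least $1-1/a$, inequality (3) fails for the whole submatrix $\mathcal I\times\mathcal J$.*

The proof is in Appendix D. Part (i) matches all four conditions of Theorem 1, and part (ii) matches the area in Theorem 2. In particular, polylogarithmic oversampling still leaves a worst-case area of order $\gamma(\log K/\log\log K)^2$ for energy preservation. That area falls to $\gamma\log K$ only when $\log\omega\gtrsim\sqrt{\log K}$.

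## VI. Conclusions

For jointly bandlimited signals, reconstruction from subset random samples needs only the coupon-collector orders of rows, columns, area and samples. Energy preservation needs a larger area, whose worst-case order we have determined.

The lower bounds are worst-case statements, and particular supports may need less. We have not optimized the constants or used low rank to reduce $s$ further. Corollary 1 concerns identifiability only. An efficient decoder with the same budgets, and the removal of Assumption 2 from Theorem 1, are left open.

## Appendix A. Proof of Lemma 1

We first record a martingale inequality. For an adapted sequence of Hermitian $K\times K$ matrices $Y_r$,
$$\operatorname{tr}\exp\sum_{r\le t}\big(\theta Y_r-\log\mathbb E_{r-1}e^{\theta Y_r}\big)$$
is a supermartingale with initial value $K$ [21]. Suppose that $0\preceq Y_r\preceq B$. For $\theta=\pm1/B$, convexity gives $\log\mathbb E_{r-1}e^{\theta Y_r}\preceq(e^{\pm1}-1)\mathbb E_{r-1}Y_r/B$. By the maximal inequality, each of
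$$\sum_{r\le t}Y_r\preceq2\sum_{r\le t}\mathbb E_{r-1}Y_r+BL,\qquad\sum_{r\le t}Y_r\succeq\frac12\sum_{r\le t}\mathbb E_{r-1}Y_r-BL\tag{4}$$
holds for all $t$ simultaneously with probability at least $1-Ke^{-L}$. We use (4) three times.

**Selection.** Let $\xi_1,\xi_2,\dots$ be independent uniform rows, and realize $\mathcal I$ as their first $m$ distinct values. We examine the first $m_0=\lfloor m/15\rfloor$ draws. Note that $m_0\ge m/16\ge40\alpha L$.

Start from $A_0=0$. Put $\theta_t=20+5t/m_0$ and $R_t=(\theta_t-A_{t-1})^{-1}$. Call row $i$ *admissible* at step $t$ if it has not yet been accepted and
$$u_i^*R_tu_i\le\tfrac12,\qquad u_i^*R_t^2u_i\le1.$$
If $\xi_t$ is admissible, accept it and set
$$A_t=A_{t-1}+u_{\xi_t}u_{\xi_t}^*,\qquad F_t=2R_tu_{\xi_t}u_{\xi_t}^*R_t.$$
Otherwise set $A_t=A_{t-1}$ and $F_t=0$. Let $\mathcal I'$ be the set of accepted rows.

The first test keeps $A_t\prec\theta_t\le25$, which is the first conclusion. The Sherman–Morrison formula and the resolvent identity give
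$$R_{t+1}+\frac5{m_0}R_{t+1}^2\preceq(\theta_t-A_t)^{-1}\preceq R_t+F_t.$$
The left inequality also holds for $t=0$. Summing, we obtain
$$R_t+\frac5{m_0}\sum_{r\le t}R_r^2\preceq\frac1{20}+\sum_{r<t}F_r.\tag{5}$$

**Weight of the inadmissible rows.** Define the order-preserving linear map
$$\Phi(M)=\frac1N\sum_i(u_i^*Mu_i)P_i.$$
The hypotheses give $\Phi(1)\preceq1$ and $\Phi(vv^*)\preceq\alpha\|v\|_2^2/m_0$. By the second test, $0\preceq\Phi(F_r)\preceq2\alpha/m_0$. Also $\mathbb E_{r-1}F_r\preceq2R_r^2/m_0$. Hence (4) gives, for all $t$,
$$\sum_{r<t}\Phi(F_r)\preceq\frac4{m_0}\sum_{r<t}\Phi(R_r^2)+\frac1{20}.$$
Applying $\Phi$ to (5) now yields
$$\Phi(R_t)+\frac1{m_0}\sum_{r\le t}\Phi(R_r^2)\preceq\frac1{10}\qquad(t\le m_0).\tag{6}$$

A second use of (4) gives $\sum_{t\le m_0}P_{\xi_t}\preceq3m_0$. At any step, the previously accepted rows therefore contribute at most $3m_0/N\le1/5$ to $\frac1N\sum_iP_i$.

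The indicator that row $i$ fails one of the two tests is at most $2u_i^*R_tu_i+u_i^*R_t^2u_i$. Let $Y_t=P_{\xi_t}$ if the draw at step $t$ is accepted, and $Y_t=0$ otherwise. By (6),
$$\sum_{t\le m_0}\mathbb E_{t-1}Y_t\succeq\sum_{t\le m_0}\Big(\frac45-2\Phi(R_t)-\Phi(R_t^2)\Big)\succeq\frac{m_0}2.$$
A third use of (4) gives
$$\sum_{i\in\mathcal I'}P_i\succeq\frac{m_0}4-\alpha L\succeq\frac{m_0}5\succeq\frac m{80}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

**Step 1: Poisson counts.** We may assume $p,q<1$, since otherwise $Z=0$. Realize $\mathcal I$ as in Appendix A. Let $Q$ be an independent Poisson variable of mean $m$, and let $a_i$ count the occurrences of $i$ among $\xi_1,\dots,\xi_Q$. The $a_i$ are independent Poisson variables of mean $p$.

Let $c_0$ be the common value of $\mathbb E[a_i\mid\mathcal I]$ for $i\notin\mathcal I$. By symmetry,
$$\mathbb E[a_i-p\mid\mathcal I]=(1-c_0/p)(\mathbf 1_{\mathcal I}(i)-p).$$
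The first $m$ draws lie in $\mathcal I$, and each later draw lies outside it with probability at most $1-p$. Therefore
$$(N-m)c_0\le(1-p)\,\mathbb E(Q-m)_+\le(1-p)\sqrt m/2,$$
so $c_0\le p/2$.

Construct column counts $b_j$ independently in the same way, and put $\tilde Z=\sum_{i,j}(a_i-p)(b_j-q)V_{ij}$. Jensen's inequality gives $\mathbb E\operatorname{tr}Z^t\le4^t\,\mathbb E\operatorname{tr}\tilde Z^t$.

Every cumulant of $a_i-p$ of order at least two equals $p$. The moment-cumulant formula thus gives $\mathbb E\operatorname{tr}\tilde Z^t=\sum_{\pi,\pi'}M(\pi,\pi')$, where $\pi,\pi'$ range over the partitions of $\{1,\dots,t\}$ without singletons, and
$$M(\pi,\pi')=p^{|\pi|}q^{|\pi'|}\sum\operatorname{tr}(V_{i_1j_1}\cdots V_{i_tj_t}).$$
The sum runs over sequences $(i_r)$ constant on the blocks of $\pi$ and $(j_r)$ constant on the blocks of $\pi'$. Different blocks may receive the same index.

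**Step 2: One term.** Each position $r$ is first, interior or last in its block of $\pi$, and likewise for $\pi'$. Attach a tensor factor $\mathbb C^N$ to each block of $\pi$, present between its first and last positions. Attach factors $\mathbb C^T$ to the blocks of $\pi'$ in the same way.

Then $M(\pi,\pi')$ is the trace of a $K\times K$ product of $t$ operators, the $r$-th of which is
$$\sum_{i,j}V_{ij}\otimes E_i\otimes E'_j$$
tensored with identities. Here $E_i$ is $\sqrt p\,e_i^*$, $e_ie_i^*$ or $\sqrt p\,e_i$ according as $r$ is first, interior or last for $\pi$. The factor $E'_j$ is defined from $q$ and $\pi'$. The norm of this operator is bounded as follows.

| Status of $r$ in the two partitions | Bound |
|---|---|
| Both first, or both last | $\sqrt D$ |
| Both interior | $1$ |
| Exactly one interior | $\sqrt d=D^{1/4}\eta^{1/2}$ |
| One first and one last | $d=D^{1/2}\eta$ |

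In the first three cases the operator is a direct sum of block rows or block columns, and the bound follows from $V_{ij}^2\preceq V_{ij}$. The last case follows from
$$\sqrt{pq}\,\Big|\sum_{i,j}y_j^*V_{ij}x_i\Big|\le\Big(q\sum_{i,j}x_i^*V_{ij}x_i\Big)^{1/2}\Big(p\sum_{i,j}y_j^*V_{ij}y_j\Big)^{1/2}\le d\|x\|_2\|y\|_2.$$

Let $\Delta_0$ be the number of positions that are first in exactly one partition, plus the number that are last in exactly one. Multiplying the bounds gives
$$|M(\pi,\pi')|\le KD^{(|\pi|+|\pi'|)/2}\eta^{\Delta_0/2}.\tag{7}$$

**Step 3: Rotations.** The trace is cyclic. Hence (7) also holds with $\Delta_v$, defined using the order $v+1,\dots,t,1,\dots,v$.

Let $g_r^+$ and $g_r^-$ be the cyclic distances from $r$ to the next and previous elements of its block of $\pi$. Define $\tilde g_r^\pm$ from $\pi'$. Position $r$ is last for $\pi$ exactly when $v\in\{r,\dots,r+g_r^+-1\}$ modulo $t$. A symmetric statement holds for first positions, so
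$$\sum_{v=0}^{t-1}\Delta_v=\sum_{r,\pm}|g_r^\pm-\tilde g_r^\pm|.$$
Some $\Delta_v$ is at least $\Delta_0/2+\sum_v\Delta_v/(2t)$. With $k=4t/\log(1/\eta)$, this gives
$$|M(\pi,\pi')|\le KD^{(|\pi|+|\pi'|)/2}\eta^{\Delta_0/4}\exp\Big(-\frac1k\sum_{r,\pm}|g_r^\pm-\tilde g_r^\pm|\Big).\tag{8}$$

**Step 4: Counting.** Form a graph on the $2t$ nodes $r^+,r^-$. If $r<r'$ are consecutive in a block of $\pi$, join $r^+$ to $r'^-$ by a red edge. Add blue edges from $\pi'$ in the same way. This colored graph determines $(\pi,\pi')$.

The graph has $f=2t-|\pi|-|\pi'|$ edges, with $t\le f\le2t$. Its nontrivial components are alternating paths and cycles, where a double edge counts as a cycle. There are $\Delta_0$ nodes of degree one, and hence $\Delta_0/2$ paths. At a node $r^\pm$ of degree two, the positions of its neighbors differ by $|g_r^\pm-\tilde g_r^\pm|$, which we call its gap.

Give a component with $\ell$ edges the weight $h^{-\ell}\prod e^{-\mathrm{gap}/k}$, with an additional factor $\sqrt\eta$ if it is a path. Since $h\le\sqrt D$ and $f\ge t$, we have $D^{t-f/2}\le(h\sqrt D)^th^{-f}$. Thus (8) is at most $K(h\sqrt D)^t$ times the product of the component weights.

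Root each path at an endpoint and each cycle at any node. Explore the component from its root, beginning with the red edge in the case of a cycle. The second node has at most $t$ choices. Summing over each later node costs at most
$$\sum_{z\in\mathbb Z}e^{-|z|/k}\le1+2k\le h.$$
For a fixed root and length $\ell$, the total weight of cycles is therefore at most $th^{\ell-2}h^{-\ell}\le1$. The total weight of paths, allowing either initial color, is at most
$$2t\sqrt\eta/h\le\tfrac14\sqrt\eta\log(1/\eta)\le1.$$

A graph is specified by assigning to each node either nothing or a component rooted there. Insert a factor $2^{-\ell}$ into each component weight, at a total cost of $2^f\le4^t$. The sum of the products of weights is then at most
$$4^t\Big(1+\sum_{\ell\ge1}2\cdot2^{-\ell}\Big)^{2t}=36^t.$$
Together with the factor $4^t$ from Step 1, this proves the lemma. $\blacksquare$

## Appendix C. Proofs of Theorem 1, Corollary 1 and Theorem 2

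We use the matrix Chernoff inequality [22], [23]. Let $Y$ be a sum of matrices drawn uniformly, with or without replacement, from a finite family of $K\times K$ matrices between $0$ and $B$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EY$. For $0<\epsilon<1$,
$$\begin{aligned}\Pr\{\lambda_{\min}(Y)\le(1-\epsilon)\mu_-\}&\le Ke^{-\epsilon^2\mu_-/(2B)},\\ \Pr\{\lambda_{\max}(Y)\ge(1+\epsilon)\mu_+\}&\le Ke^{-\epsilon^2\mu_+/(3B)}.\end{aligned}\tag{9}$$
Let $H$ and $H_{\mathcal S}$ be the means of $W_{ij}$ over $\mathcal I\times\mathcal J$ and over $\mathcal S$. Then $\|X\|_{\mathcal S}^2=x^*H_{\mathcal S}x$.

**Proof of Theorem 1.** The time shift acts unitarily on $\mathcal W$. Hence $w_{ij}=U^jw_{i0}$ for a unitary matrix $U$. Put
$$\tau=\max\{\gamma,m\beta\},\qquad u_i=w_{i0}/\sqrt\tau,\qquad P_i=\frac1T\sum_jW_{ij}.$$
By (2), Lemma 1 applies. Condition on a row set for which its conclusion holds, and fix the corresponding $\mathcal I'$. For every column $j$,
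$$Y_j:=\sum_{i\in\mathcal I'}W_{ij}=\tau U^j\Big(\sum_{i\in\mathcal I'}u_iu_i^*\Big)U^{-j}\preceq25\tau,$$
while $\frac1T\sum_jY_j\succeq m/80$.

By (9) with $\epsilon=1/2$,
$$H\succeq\frac1{mn}\sum_{j\in\mathcal J}Y_j\succeq\frac1{160},$$
except with probability $Ke^{-mn/(16000\tau)}$. This is at most $Ke^{-L}$, since $mn/\tau=\min\{mn/\gamma,n/\beta\}\ge CL$.

Conditionally on such $\mathcal I,\mathcal J$, inequality (9) gives $H_{\mathcal S}\succeq1/320$, except with probability $Ke^{-s/(1280\gamma)}$. The total failure probability is at most $5Ke^{-L}\le\delta$. $\blacksquare$

**Proof of Corollary 1.** For every atom $\lambda$, the space $\mathcal W_{\Lambda\cup\{\lambda\}}$ has coherences at most twice those in (1). Apply Theorem 1 to each of these spaces with failure probability $\delta/(NT)$. With probability at least $1-\delta$, restriction to $\mathcal S$ is injective on all of them.

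Fix such an $\mathcal S$, and let $\Lambda'\ne\Lambda$ have at most $K$ elements. Suppose that $\mathcal W_\Lambda|_{\mathcal S}\subseteq\mathcal W_{\Lambda'}|_{\mathcal S}$. Comparing dimensions shows that the two spaces are equal and that $|\Lambda'|=K$. An atom in $\Lambda'\setminus\Lambda$ then agrees on $\mathcal S$ with a signal in $\mathcal W_\Lambda$, contradicting injectivity.

The signals in $\mathcal W_\Lambda$ whose samples can be matched in $\mathcal W_{\Lambda'}$ therefore form a proper subspace. The union of these subspaces over the finitely many choices of $\mathcal S$ and $\Lambda'$ has measure zero. $\blacksquare$

**Proof of Theorem 2.** Put
$$C_1=(1728\cdot33e)^2,\qquad D=C_1\Big(L+\frac{L^2}{\log^2\omega}\Big),\qquad V_{ij}=\frac D{mn}W_{ij},$$
and take $C\ge2C_1$. By (2), the matrix hypotheses of Lemma 2 hold with $d=D/(\omega L)$. Moreover,
$$\eta\le\sqrt{2C_1}/\omega\le\omega^{-1/2}.$$
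Choose an even $t\in[L,2L]$. Then $h\le33\sqrt{D/C_1}\le\sqrt D$. Lemma 2 and Markov's inequality give
$$\Pr\{\|Z\|_{\rm op}\ge D/12\}\le K(1728h/\sqrt D)^t\le Ke^{-L}.$$

Let $H_{\mathcal I}$ and $H_{\mathcal J}$ be the means of $W_{ij}$ over the full selected rows and over the full selected columns. Expanding the indicators gives
$$H-1=(H_{\mathcal I}-1)+(H_{\mathcal J}-1)+Z/D.$$
By (9), each of the first two terms has norm at most $1/12$, except with probability $2Ke^{-L}$. Hence $3/4\preceq H\preceq5/4$.

Finally, (9) with $\epsilon=1/3$ gives $1/2\preceq H_{\mathcal S}\preceq5/3$, except with conditional probability $2Ke^{-s/(36\gamma)}$. The total failure probability is at most $7Ke^{-L}\le\delta$. $\blacksquare$

## Appendix D. Proof of Theorem 3

Take $c=1/2304$ and put $\ell=\log a$, so that $2\ell\le\log K\le3\ell$. As $N\to\infty$, the residues modulo $ab$ of the selected rows and columns converge in total variation to independent uniform variables. It suffices to prove both claims in that model with exceptional probability at most $2e^{-\sqrt a/2}$.

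Multinomial counts are negatively associated [24]. In particular, the probability that several counts all exceed given levels is at most the product of the individual probabilities. The same holds for counts that all stay below given levels.

**Part (i).** Consider at most $\frac18M\log M$ independent draws from any distribution on $M\ge4$ cells. At least $M/2$ cells have probability at most $2/M$, and each of these is missed with probability at least $M^{-1/2}$. Thus all cells are hit with probability at most $e^{-\sqrt M/2}$.

If $m$ or $n$ is too small, apply this to the $a$ residues modulo $a$. If $s$ is too small, apply it to the $K$ classes, conditionally on $\mathcal I,\mathcal J$. In each case some class is missed, and its indicator is the required signal.

For the area condition, it suffices to treat
$$mn/K\le\ell/64.\tag{10}$$
Condition on all residues modulo $a$. Let $m_u$ and $n_u$ count the selected rows and columns with residue $u$. At least $a/2$ values of $u$ satisfy both $m_u\le4m/a$ and $n_u\le4n/a$.

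Fix such a $u$. Given the rows, let $\rho$ be the probability that one column with residue $u$ creates no entry of class $(u,u,0)$. Then $\mathbb E\rho=(1-1/b)^{m_u}$. By Jensen's inequality, the class is missed with probability
$$\mathbb E\rho^{n_u}\ge(1-1/b)^{m_un_u}\ge e^{-32mn/K}\ge a^{-1/2}.$$
These events are conditionally independent for different $u$. Hence all classes are hit with probability at most $e^{-\sqrt a/2}$.

**Part (ii).** Put
$$F=\ell+\frac{\ell^2}{\log^2\omega},\qquad m=n=\lceil3\omega a\ell\rceil,\qquad b=\Big\lceil\frac{128m^2}{a^2F}\Big\rceil.$$
For large $a$, we have $2\le b\le1+2048\omega^2\ell\le a$. The ratio $D=mn/K$ lies between $F/256$ and $F/128$, so the stated size conditions hold.

If $\log\omega\ge\sqrt\ell$, then (10) holds. The submatrix misses a class with the required probability, and (3) fails.

Otherwise,
$$\frac{\ell^2}{256\log^2\omega}\le D\le\frac{\ell^2}{64\log^2\omega}.$$
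Put $k=\lfloor\ell/(4\log\omega)\rfloor$. For large $a$, we have $k\ge\ell/(5\log\omega)$, and so $k^2/D\ge64/25>2$.

Let $M=ab$. Since $m/M=Da/m$, a sufficiently large $\omega_0$ ensures
$$\frac m{kM}\le1,\qquad\frac m{4kM}\ge\frac1{1024\,\omega\log\omega}\ge\omega^{-2}.$$
Split the selected rows into $k$ groups, each of size at least $m/(2k)$. A fixed residue modulo $M$ occurs in every group with probability at least
$$\big(1-e^{-m/(2kM)}\big)^k\ge\Big(\frac m{4kM}\Big)^k\ge\omega^{-2k}\ge a^{-1/2}.$$
By negative association, some residue modulo $M$ is shared by $k$ selected rows, except with probability $e^{-\sqrt a}$. The same is true of the columns.

The $k^2$ entries at their intersections belong to one class. The indicator $X$ of that class satisfies
$$\frac{\|X\|_{\mathcal I\times\mathcal J}^2}{\|X\|^2}\ge\frac{k^2K}{mn}=\frac{k^2}D>2,$$
so (3) fails. $\blacksquare$

## References

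[1] F. Grassi, A. Loukas, N. Perraudin and B. Ricaud, "A time-vertex signal processing framework," *IEEE Trans. Signal Process.*, 2018.

[2] H. Sheng, Q. Shu, H. Feng and B. Hu, "Subset random sampling of finite time-vertex graph signals," arXiv:2410.22731.

[3] H. Sheng, Q. Shu, H. Feng and B. Hu, "Subset random sampling and reconstruction of finite time-vertex graph signals," arXiv:2508.21415.

[4] G. Ortiz-Jiménez, M. Coutino, S. P. Chepuri and G. Leus, "Sampling and reconstruction of signals on product graphs," *IEEE GlobalSIP*, 2018.

[5] J. Yu, X. Xie, H. Feng and B. Hu, "On critical sampling of time-vertex graph signals," arXiv:1909.02692.

[6] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, 2018.

[7] L. Huang, D. Needell and S. Tang, "Robust recovery of bandlimited graph signals via randomized dynamical sampling," arXiv:2109.14079.

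[8] J. Bigot, C. Boyer and P. Weiss, "An analysis of block sampling strategies in compressed sensing," arXiv:1305.4446.

[9] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[10] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[11] S. Minsker and X. Wei, "Moment inequalities for matrix-valued U-statistics of order 2," arXiv:1801.05921.

[12] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," arXiv:2412.18468.

[13] S. Janson, "Poisson approximation for large deviations," *Random Structures Algorithms*, 1990.

[14] S. Janson and A. Ruciński, "The infamous upper tail," *Random Structures Algorithms*, 2002.

[15] G. Dai, Y. He, K. Wang and Y. Zhu, "Concentration of bounded sparse chaoses and sparse Khatri–Rao embeddings," arXiv:2609.28875.

[16] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

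[17] M. B. Cohen, C. Musco and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

[18] U. Haagerup and S. Thorbjørnsen, "Random matrices and K-theory for exact C\*-algebras," *Doc. Math.*, 1999.

[19] A. S. Bandeira, M. E. Lewis and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," arXiv:1504.01014.

[20] J. A. Tropp, "The sparsity gap: Uncertainty principles proportional to dimension," *CISS*, 2010.

[21] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[23] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, 2011.

[24] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.
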